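\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\Ex}{\mathrm{E}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\rank}{\mathrm{rank}\,}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Dcon}{\stackrel{\mathcal{D}}{\rightarrow}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{{\bf The far tails of the orthogonal sample $t$-statistic}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sample mean, or a weighted average periodogram of a zero mean series, has a
limiting $t_{2M}$-distribution when it is studentized by an orthogonal sample
of fixed size $M$. We ask how small the significance level can be before this
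approximation fails in relative terms. For $T$ observations of a finite window
function of independent innovations, with trigonometric polynomial weights, the
ratio of the true to the nominal level tends to one uniformly down to levels
$\exp(-T/\log^{5}T)$. We assume a positive asymptotic variance and more than
$4M$ moments ($2M$ for the mean). No smoothness of the distribution is needed,
so the data may be binary. The range is optimal up to the logarithmic factor.
Under geometrically decaying dependence and analytic weights we reach levels
$\exp(-T^{1/2}/\log^{5/2}T)$. For the mean of iid data, a finite positive
variance is enough. By contrast, the batch means statistic, which has the same
limit, can fail at levels of order $T^{-M}$.
\end{abstract}

\section{Introduction}

For independent normal observations, Student's tables are correct at every
significance level. For other data they are usually justified by a limit
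theorem, which says that the true and nominal levels differ by little. When the
nominal level is itself small, as it is after a Bonferroni correction or when a
very small p-value is reported, we need to know that their \emph{ratio} is
close to one.

This has been studied in depth for consistent variance estimators. For the
usual $t$-statistic of $T$ iid observations with three moments, the ratio tends
to one at levels $\exp(-o(T^{1/3}))$ \citep{jsw}. \citet{fhy} show that
skewness rules out a larger range, and that for bounded data the bootstrap
reaches $\exp(-o(T^{1/2}))$. For geometrically dependent series, \citet{cswx}
reach $\exp(-o(T^{1/4}))$ by blocking; see \citet{gss} for refinements.

An alternative is to studentize with a fixed number of nearly independent
copies of the estimation error. These may come from batches of observations
\citep{im} or from low frequency projections \citep{mul}. \citet{ssr} calls
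such copies an \emph{orthogonal sample}, and obtains them for weighted average
periodograms by shifting the frequency of one of the two Fourier transforms.
Her studentized statistic $T_{M}$ converges to $t_{2M}$, and she examines its
tails with QQ-plots. For statistics of this kind there are expansions of the
absolute error \citep{zs}. There are also tail approximations for the
$t$-statistic of a fixed number of variables with a joint density \citep{zho}.
We know of no study of the relative error of $T_{M}$.

In this paper we ask how far into its tails $T_{M}$ follows $t_{2M}$. To see
what is involved, let $X_{1},\ldots,X_{T}$ be independent random signs. For the
sample mean,
\[
T_{M}=\frac{\sum_{t=1}^{T}X_{t}}
{\big(M^{-1}\sum_{r=1}^{M}|\sum_{t=1}^{T}X_{t}e^{2\pi irt/T}|^{2}\big)^{1/2}}.
\]
Large values of a Student variable come from a small denominator, so the
discreteness of the data must eventually show. With $2M+1$ batches it shows
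early: the batch sums tie with probability of order $T^{-M}$. The denominator
of $T_{M}$, however, is made of sums of roots of unity, which are spread much
more finely. We prove that it behaves like its Gaussian counterpart down to
probabilities $\exp(-T/\log^{5}T)$. This is nearly all that is possible, since
the sample space has $2^{T}$ points. The range is far wider than those quoted
above, although the statistic is different and has larger critical values.

In Section \ref{sec:main} we state this result for the mean and for weighted
average periodograms of nonlinear time series. Two examples show that the range
under finite dependence, and the moment condition for the mean, are nearly
sharp. In Section \ref{sec:small} we give the local limit theorem on which the
results rest. All remaining proofs are in the supplementary material.

\section{Relative accuracy of the $t$-approximation}\label{sec:main}

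\subsection{Notation and assumptions}

Throughout, $M\geq1$ is fixed, $\omega_{k}=2\pi k/T$ and
$J_{T}(\omega)=(2\pi T)^{-1/2}\sum_{t=1}^{T}X_{t}e^{it\omega}$. We write
$|\cdot|$ for the Euclidean norm, $\|\cdot\|_{p}$ for the $L_{p}$-norm and
$\|x\|_{\mathbb{T}}$ for the distance from $x$ to $\mathbb{Z}$. We identify
$\mathbb{C}^{M}$ with $\mathbb{R}^{2M}$, so that
$\langle v,w\rangle=\Re\sum_{r}v_{r}\overline{w}_{r}$. The constants $c,C>0$
and $\rho\in(0,1)$ do not depend on $T$ and may change from line to line.

We treat two cases together. In the \emph{periodogram case}, $\{X_{t}\}$ has
mean zero and spectral density $f$, and
$\phi(\omega)=\sum_{j}\phi_{j}e^{ij\omega}$ has real coefficients. Following
\citet{ssr}, let
\[
A_{T}(\phi;r)=\frac{1}{T}\sum_{k=1}^{T}\phi(\omega_{k})J_{T}(\omega_{k})
\overline{J_{T}(\omega_{k+r})},\qquad
A(\phi)=\frac{1}{2\pi}\int_{0}^{2\pi}\phi(\omega)f(\omega)d\omega.
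\]
Then $A_{T}(\phi;0)$ estimates $A(\phi)$, and $\{A_{T}(\phi;r)\}_{r=1}^{M}$ is
its orthogonal sample. For $1\leq r\leq M$ we put
\[
Z_{0}=\sqrt{T}[A_{T}(\phi;0)-A(\phi)],\quad Z_{r}=\sqrt{T}A_{T}(\phi;r),\quad
Y_{t}=\frac{1}{2\pi}X_{t}\sum_{j}\phi_{j}X_{t-j}-A(\phi).
\]
In the \emph{mean case}, $\{X_{t}\}$ has mean $\mu$ and we put
\[
Z_{0}=\sqrt{T}(\bar{X}-\mu),\quad Z_{r}=\sqrt{2\pi}\,\overline{J_{T}(\omega_{r})},
\quad Y_{t}=X_{t}-\mu.
\]
In both cases the asymptotic variance is $V=\sum_{j}\cov(Y_{0},Y_{j})$ and the
studentized statistic is
\[
T_{M}=\frac{Z_{0}}{\big(M^{-1}\sum_{r=1}^{M}|Z_{r}|^{2}\big)^{1/2}}.
\]
If the denominator vanishes, we set $T_{M}$ equal to $+\infty$, $0$ or
$-\infty$ according to the sign of $Z_{0}$.

We suppose that $X_{t}=H((\varepsilon_{t+j})_{j\in\mathbb{Z}})$, where $H$ is
measurable and $\{\varepsilon_{t}\}$ are iid random elements. We write
$X_{t}^{(m)}=\Ex[X_{t}|\varepsilon_{t-m},\ldots,\varepsilon_{t+m}]$, and define
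$Y_{t}^{(m)}$ in the same way.

\begin{assumption}[Moments and dependence, of order $p\geq2$]\label{assum}
Let $p^{*}=2p$ in the periodogram case and $p^{*}=p$ in the mean case. We have
$\|X_{0}\|_{p^{*}}<\infty$, $V>0$, and one of the following. The conditions on
$\phi$ are dropped in the mean case.
\begin{itemize}
\item[(F)] $X_{0}=X_{0}^{(m)}$ for some $m$, and only finitely many $\phi_{j}$
are non-zero.
\item[(G)] $\|X_{0}-X_{0}^{(m)}\|_{p^{*}}\leq C\rho^{m}$ and
$|\phi_{j}|\leq C\rho^{|j|}$ for all $m$ and $j$.
\end{itemize}
We set $K_{T}=T/\log^{5}T$ under (F) and $K_{T}=(T/\log^{5}T)^{1/2}$ under (G).
\end{assumption}

Condition (F) covers sample autocovariances of linear or nonlinear moving
averages of finite order. Condition (G) covers ARMA processes and irreducible
aperiodic finite Markov chains. It also allows the weights of the Whittle score
and of the residual autocovariances of a given invertible ARMA model. Neither
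condition asks for a density, Cram\'er's condition or strong mixing.

\subsection{The range of the approximation}

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{assum} holds with some $p>2M$. Then, as
$T\rightarrow\infty$,
\begin{equation}\label{eq:main}
\sup_{0\leq x\leq\exp(K_{T})}\left|\frac{P(T_{M}>x)}{P(t_{2M}>x)}-1\right|
\rightarrow0,
\end{equation}
and the same is true of $-T_{M}$.
\end{theorem}
{\bf PROOF} See Appendix \ref{app:main}. \hfill$\Box$

\vspace{3mm}
For the mean of independent observations, the moment condition need not grow
with $M$. The reason is that $M$ outliers cannot make the numerator large while
keeping the whole orthogonal sample small.

\begin{theorem}\label{thm:iid}
In the mean case, suppose $\{X_{t}\}$ are iid with $0<\var[X_{t}]<\infty$. Then
(\ref{eq:main}) holds for $T_{M}$ and $-T_{M}$, with $K_{T}=T/\log^{5}T$.
\end{theorem}
{\bf PROOF} See Appendix \ref{app:main}. \hfill$\Box$

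\begin{corollary}
Define $c_{\alpha}$ by $P(|t_{2M}|>c_{\alpha})=\alpha$. Under the conditions of
either theorem, $P(|T_{M}|>c_{\alpha})/\alpha\rightarrow1$ uniformly over
$\exp(-K_{T})\leq\alpha\leq1$.
\end{corollary}
{\bf PROOF} For large $T$ we have
$c_{\alpha}\leq C\alpha^{-1/(2M)}\leq\exp(K_{T})$. \hfill$\Box$

\begin{remark}
If the statistic is centred at a fixed wrong value of the parameter, it is of
order $\sqrt{T}$ in probability. This lies inside the range in (\ref{eq:main}).
Hence the p-value read from Student's table, divided by the one read from the
exact distribution of $T_{M}$, tends to one in probability. It also follows
that a test at a level much below $T^{-M}$ has little power. The outer part of
the range is therefore a statement about calibration only.
\end{remark}

\subsection{Example 1: Binary data}

Let $\{X_{t}\}$ be independent symmetric signs, and consider the mean or the
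lag one autocovariance ($\phi(\omega)=e^{i\omega}$). Assumption \ref{assum}(F)
holds for every $p$. If $X_{1}=\cdots=X_{T}=1$, then $Z_{0}>0$ and
$Z_{1}=\cdots=Z_{M}=0$. Thus $P(T_{M}>x)\geq2^{-T}$ for every $x$, whereas
$P(t_{2M}>x)\leq Cx^{-2M}$. The ratio in (\ref{eq:main}) diverges at $x=2^{T}$,
so under (F) we cannot replace $K_{T}$ by $T$.

Now divide the same observations into $2M+1$ batches of length $n$, and compute
the usual $t$-statistic of the batch sums. Its limit is also $t_{2M}$. A batch
sum takes at least $c\sqrt{n}$ positive values with probability at least
$c/\sqrt{n}$ each. So with probability at least $cT^{-M}$ all the sums are
equal and positive, and the statistic is $+\infty$. At $x=\lambda\sqrt{T}$ the
ratio of the tails is at least $c\lambda^{2M}$. For batch means, therefore,
(\ref{eq:main}) already fails when $x$ is of order $\sqrt{T}$.

\subsection{Example 2: Too few moments}

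Let $2\leq p<2M$. We show that in the mean case Assumption \ref{assum}(F) does
not then imply (\ref{eq:main}). For $n>2M$ let $b_{n}\in\mathbb{R}^{2M+1}$ be
the coefficient vector of
\[
P_{n}(z)=\prod_{r=1}^{M}\big(1-2z\cos(2\pi r/n)+z^{2}\big).
\]
These vectors are bounded and $P_{n}(1)\geq cn^{-2M}$. Fix $B>2M+1$. Let
$\varepsilon_{t}$ take each of the values $\pm n^{B}b_{n}$ with probability
$n^{-2-Bp}$, and be zero otherwise. Put
$X_{t}=\sum_{j=0}^{2M}\varepsilon_{t-j}(j)$, where $\varepsilon_{t}(j)$ is the
$j$th coordinate. Then $\mu=0$, $\|X_{0}\|_{p}<\infty$ and
$V=\var[\sum_{j}\varepsilon_{0}(j)]>0$.

If $\varepsilon_{1}=T^{B}b_{T}$, this innovation adds at least
$cT^{B-2M-1/2}$ to $Z_{0}$. It adds nothing to $Z_{1},\ldots,Z_{M}$, because
$P_{T}(e^{-i\omega_{r}})=0$. The contribution of the other innovations is
independent of $\varepsilon_{1}$ and bounded in $L_{2}$. Hence, at
$x=T^{B-2M-1}$,
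\[
\frac{P(T_{M}>x)}{P(t_{2M}>x)}\geq c\,T^{-2-Bp+2M(B-2M-1)},
\]
which diverges if $B$ is large enough.

\section{The orthogonal sample at small scales}\label{sec:small}

Let $Z=Z_{0}/\sqrt{V}$ and $W=\sqrt{2/V}\,(Z_{1},\ldots,Z_{M})$. The vector
$(Z,W)$ is asymptotically standard normal in $\mathbb{R}^{2M+1}$, and for $x>0$
\begin{equation}\label{eq:cone}
\{T_{M}>x\}=\{|W|<\delta Z\},\qquad\delta=\sqrt{2M}/x.
\end{equation}
So we need the distribution of $W$ on balls of nearly exponentially small
radius. For trigonometric sums with independent coefficients, \citet{cn} prove
local limit theorems at polynomially small scales. \citet{dh} reach
superpolynomially small scales for the related random walks driven by plane
isometries.

The characteristic function of $W$ can be large only where a trigonometric
polynomial stays close to a translate of the integers. To measure this, for
$\xi\in\mathbb{C}^{M}$ we define
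\[
\eta_{T}(\xi)=\min_{a\in\mathbb{R}}\frac{1}{T}\sum_{t=1}^{T}
\Big\|a+\Re\sum_{r=1}^{M}\xi_{r}e^{it\omega_{r}}\Big\|_{\mathbb{T}}^{2}.
\]

\begin{lemma}\label{lem:arith}
\begin{itemize}
\item[(i)] There is a $c_{0}>0$ such that, for large $T$,
$\eta_{T}(\xi)\geq c_{0}|\xi|^{2}$ whenever $|\xi|\leq c_{0}$.
\item[(ii)] Fix $\epsilon>0$. For all large $T$ and all
$\log T\leq K\leq T/\log^{4}T$,
\[
\int_{\epsilon\leq|\xi|\leq e^{K}}
\exp\big\{-\epsilon K(\log T)^{5}\eta_{T}(\xi)\big\}d\xi\leq\exp(-\log^{2}T).
\]
\end{itemize}
\end{lemma}
{\bf PROOF} See Appendix \ref{app:small}. \hfill$\Box$

\vspace{3mm}
The proof produces an integer polynomial of small Mahler measure and then
applies the theorem of \citet{dob}. This strategy is due to \citet{kon}, who
used it for pointwise bounds on exponential sums modulo a prime; see also
\citet{bv}. We use it to verify the hypothesis of the reverse Minkowski theorem
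of \citet{rsd}, which bounds the whole integral.

Next we pass to time series. We condition on the innovations outside a family
of separated blocks, a device used for Berry--Esseen bounds by \citet{jir}. Let
$\psi_{T}(u,v)=\Ex\exp\{i(uZ+\langle v,W\rangle)\}$.

\begin{lemma}\label{lem:cf}
Suppose Assumption \ref{assum} holds with $p=2$. For every $0<\theta\leq1$ and
$U>0$,
\[
\lim_{R\rightarrow\infty}\limsup_{T\rightarrow\infty}\sup_{|u|\leq U}
\int_{R<|v|\leq\exp(2K_{T})}|\psi_{T}(u,v)|^{\theta}dv=0.
\]
\end{lemma}
{\bf PROOF} See Appendix \ref{app:small}. \hfill$\Box$

\vspace{3mm}
This gives a limit theorem that is local in $W$ and global in $Z$. The
distinction matters, since $Z$ may lie on a grid of width $T^{-1/2}$. We write
$\mathfrak{n}$ for the standard normal density.

\begin{lemma}\label{lem:llt}
Suppose Assumption \ref{assum} holds with $p=2$. Let $\delta\rightarrow0$ with
$\delta\geq\exp(-K_{T})$, and let $\nu_{T}$ be $\delta^{-2M}$ times the law of
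$(Z,W/\delta)$. Then $\nu_{T}$ converges vaguely to
$\nu(dz,dw)=(2\pi)^{-M}\mathfrak{n}(z)\,dz\,dw$.
\end{lemma}
{\bf PROOF} See Appendix \ref{app:small}. \hfill$\Box$

\vspace{3mm}
The cone in (\ref{eq:cone}) is unbounded. We control its far end with a
weighted form of Esseen's concentration inequality.

\begin{lemma}\label{lem:tail}
Let $(S,W)$ be any random vector in $\mathbb{R}\times\mathbb{R}^{2M}$, with
characteristic function $\psi$. For $p>0$, $0<\theta<1$, $y\geq1$ and $a>0$,
\begin{eqnarray}
P(|W|\leq a)&\leq&Ca^{2M}\int_{|v|\leq1/a}|\psi(0,v)|dv,\label{eq:esseen}\\
P(|S|\geq y,|W|\leq a)&\leq&Ca^{2M}\big(\Ex|S/y|^{p}\big)^{1-\theta}
\sup_{|u|\leq p+2}\int_{|v|\leq1/a}|\psi(u,v)|^{\theta}dv,\label{eq:weighted}
\end{eqnarray}
where $C$ depends only on $M$ and $p$.
\end{lemma}
{\bf PROOF} See Appendix \ref{app:small}. \hfill$\Box$

\section*{Concluding Remarks}

Orthogonal samples and batch means have the same limit, but for discrete data
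their tails are very different. Under (F), the largest range of $\log x$ over
which the $t$-approximation always holds lies between $T/\log^{5}T$ and a
multiple of $T$. We have not closed this logarithmic gap. Nor do we know
whether the exponent $1/2$ under (G) can be improved, or whether $p=2M$ is
enough. The results are asymptotic and give no rate of convergence. They do not
cover growing $M$, weights with estimated parameters, or periodograms computed
after subtracting the sample mean.

\begin{thebibliography}{99}

\bibitem[Breiman(1968)]{bre}
L.~Breiman. \emph{Probability}. Addison-Wesley, 1968.

\bibitem[Breuillard and Varj\'u(2019)]{bv}
E.~Breuillard and P.~P. Varj\'u. Irreducibility of random polynomials of large
degree. \emph{Acta Math.}, 223:195--249, 2019.

\bibitem[Chen et~al.(2016)]{cswx}
X.~Chen, Q.-M. Shao, W.~B. Wu and L.~Xu. Self-normalized Cram\'er-type moderate
deviations under dependence. \emph{Ann. Statist.}, 44:1593--1617, 2016.

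\bibitem[Cook and Nguyen(2021)]{cn}
N.~A. Cook and H.~H. Nguyen. Universality of the minimum modulus for random
trigonometric polynomials. \emph{Discrete Analysis}, 2021. arXiv:2101.07203.

\bibitem[Dobrowolski(1979)]{dob}
E.~Dobrowolski. On a question of Lehmer and the number of irreducible factors
of a polynomial. \emph{Acta Arith.}, 34:391--401, 1979.

\bibitem[Drogin and Hern\'andez(2026)]{dh}
R.~Drogin and F.~Hern\'andez. Local limit theorems for random isometries of the
plane. arXiv:2601.16295, 2026.

\bibitem[Fan et~al.(2007)]{fhy}
J.~Fan, P.~Hall and Q.~Yao. To how many simultaneous hypothesis tests can
normal, Student's $t$ or bootstrap calibration be applied? \emph{J. Amer.
Statist. Assoc.}, 102:1282--1288, 2007.

\bibitem[Gao et~al.(2022)]{gss}
L.~Gao, Q.-M. Shao and J.~Shi. Refined Cram\'er-type moderate deviation
theorems for general self-normalized sums with applications to dependent random
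variables and winsorized mean. \emph{Ann. Statist.}, 50:673--697, 2022.

\bibitem[Grayson(1984)]{gra}
D.~R. Grayson. Reduction theory using semistability. \emph{Comment. Math.
Helv.}, 59:600--634, 1984.

\bibitem[Ibragimov and M\"uller(2010)]{im}
R.~Ibragimov and U.~K. M\"uller. $t$-statistic based correlation and
heterogeneity robust inference. \emph{J. Bus. Econom. Statist.}, 28:453--468,
2010.

\bibitem[Jing et~al.(2003)]{jsw}
B.-Y. Jing, Q.-M. Shao and Q.~Wang. Self-normalized Cram\'er-type large
deviations for independent random variables. \emph{Ann. Probab.},
31:2167--2215, 2003.

\bibitem[Jirak(2016)]{jir}
M.~Jirak. Berry--Esseen theorems under weak dependence. \emph{Ann. Probab.},
44:2024--2063, 2016.

\bibitem[Konyagin(1992)]{kon}
S.~V. Konyagin. Estimates for Gaussian sums and Waring's problem modulo a
prime. \emph{Trudy Mat. Inst. Steklov.}, 198:111--124, 1992.

\bibitem[M\"uller(2007)]{mul}
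U.~K. M\"uller. A theory of robust long-run variance estimation. \emph{J.
Econometrics}, 141:1331--1352, 2007.

\bibitem[Regev and Stephens-Davidowitz(2024)]{rsd}
O.~Regev and N.~Stephens-Davidowitz. A reverse Minkowski theorem. \emph{Ann. of
Math.}, 199:1--49, 2024.

\bibitem[Subba Rao(2016)]{ssr}
S.~Subba Rao. Orthogonal samples for estimators in time series.
arXiv:1611.00398, 2016.

\bibitem[Zhang and Shao(2013)]{zs}
X.~Zhang and X.~Shao. Fixed-smoothing asymptotics for time series. \emph{Ann.
Statist.}, 41:1329--1349, 2013.

\bibitem[Zholud(2014)]{zho}
D.~Zholud. Tail approximations for the Student $t$-, $F$-, and Welch statistics
for non-normal and not necessarily i.i.d. random variables. \emph{Bernoulli},
20:2102--2130, 2014.

\end{thebibliography}

\newpage
\appendix

\section*{Supplementary material}

We use two published theorems. The determinant of a lattice is its covolume in
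its own span, with $\det\{0\}=1$. The Mahler measure $\mathfrak{m}(Q)$ is the
geometric mean of $|Q|$ on the unit circle. It is multiplicative, and is at
least one for monic polynomials and for non-zero integer polynomials.
\begin{itemize}
\item[(D)] \citep{dob} There is an absolute constant $c>0$ with the following
property. If $n\geq16$ and $Q\in\mathbb{Z}[z]$ is irreducible, of degree
between $1$ and $n$, and up to sign neither $z$ nor cyclotomic, then
$\log\mathfrak{m}(Q)\geq c(\log\log n/\log n)^{3}$.
\item[(RM)] \citep{rsd} If every sublattice of a lattice $\mathcal{L}$ of rank
$k$ has determinant at least one, then
$\sum_{g\in\mathcal{L}}\exp\{-100\pi(\log k+2)^{2}|g|^{2}\}\leq3/2$.
\end{itemize}
We also use two standard facts (see \citet{gra}). Sublattices $L,L'$ of a
lattice $\Lambda$ satisfy
\begin{equation}\label{eq:submod}
\det(L+L')\det(L\cap L')\leq\det L\,\det L'.
\end{equation}
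A primitive sublattice of the dual of $\Lambda$, with annihilator
$L\subset\Lambda$, has determinant $\det L/\det\Lambda$. Below, $\varphi$
denotes Euler's function.

\section{Proofs for Section \ref{sec:small}}\label{app:small}

{\bf PROOF of Lemma \ref{lem:arith}} We take $T$ large throughout.

\vspace{2mm}
\noindent\emph{Step 1: separating the frequencies.} By inclusion--exclusion,
the number of integers coprime to $T$ in an interval of length $\sqrt{T}$ is
$\varphi(T)/\sqrt{T}$, with an error bounded by the number of divisors of $T$.
So there is an $h$ coprime to $T$ with $|h-\sqrt{2}\,T|\leq\sqrt{T}$. For
$1\leq q\leq T^{1/5}$, the inequality $\|q\sqrt{2}\|_{\mathbb{T}}\geq1/(4q)$
gives $\|qh/T\|_{\mathbb{T}}\geq1/(5q)$. For $T^{1/5}<q<T$ we have
$\|qh/T\|_{\mathbb{T}}\geq1/T\geq q^{-5}$. Hence $\zeta=e^{2\pi ih/T}$
satisfies
\begin{equation}\label{eq:dioph}
|\zeta^{q}-1|\geq q^{-5}/2,\qquad1\leq q<T.
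\end{equation}

Put $\xi_{r}'=(\zeta^{r}-1)\xi_{r}$, so that $c|\xi|\leq|\xi'|\leq2|\xi|$.
Subtracting the values at $t+h$ and $t$ removes the constant $a$, and gives
\begin{equation}\label{eq:diff}
\eta_{T}(\xi)\geq\frac{1}{4T}\sum_{t=1}^{T}
\Big\|\Re\sum_{r}\xi_{r}'e^{it\omega_{r}}\Big\|_{\mathbb{T}}^{2}.
\end{equation}
If $|\xi|\leq1/(4\sqrt{M})$, the polynomial in (\ref{eq:diff}) is bounded by
$1/2$ and the right side equals $|\xi'|^{2}/8$. This proves (i).

We record two consequences of (\ref{eq:dioph}). Define the real linear map
$F_{n}:\mathbb{C}^{M}\rightarrow\mathbb{R}^{n}$ by
$(F_{n}\xi)_{j}=\Re\sum_{r}\xi_{r}\zeta^{rj}$, $0\leq j<n$. Summing geometric
series gives $|F_{n}\xi|^{2}=(n/2+O(1))|\xi|^{2}$. So for $n$ larger than a
constant,
\begin{equation}\label{eq:gram}
(n/4)|\xi|^{2}\leq|F_{n}\xi|^{2}\leq n|\xi|^{2}.
\end{equation}
Next, the cyclotomic polynomial $\Phi_{q}(z)$ is a product of factors
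$(z^{j}-1)^{\pm1}$, with at most one for each divisor $j$ of $q$. If $qM<T$,
each factor has modulus at least $(Mq)^{-5}/2$ at $z=\zeta^{r}$. The number of
divisors of $q$, times $\log2q$, is $O(\varphi(q))$. Therefore
\begin{equation}\label{eq:cyclo}
|\Phi_{q}(\zeta^{r})|\geq c_{1}^{\varphi(q)},\qquad q<T/M,\quad1\leq r\leq M,
\end{equation}
where $c_{1}\in(0,1)$ depends only on $M$.

\vspace{2mm}
\noindent\emph{Step 2: a lattice of polynomials.} Put $\tau=e^{-2K}$ and
$\Gamma=2(64/c_{1}^{2})^{M}$. We identify a polynomial with its coefficient
vector. Let $\Lambda_{n}$ be the lattice of integer polynomials of degree less
than $n$, with squared norm
\[
|P|^{2}+\tau^{-2}\sum_{r=1}^{M}|P(\zeta^{r})|^{2}.
\]
Multiplication by $z$ preserves this norm. The Gram matrix is
$I+\tau^{-2}F_{n}F_{n}^{\top}$. Every sublattice has determinant at least one,
since this is true for the Euclidean norm. For large $n\leq T$,
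(\ref{eq:gram}) gives
\begin{equation}\label{eq:detLambda}
\det\Lambda_{n}\leq(2n\tau^{-2})^{M}\leq e^{6MK}.
\end{equation}

Let $\beta(L)=\Gamma^{-\rank L}\det L$. Only finitely many sublattices of
$\Lambda_{n}$ have determinant below a given bound, so $\beta$ attains its
minimum. By (\ref{eq:submod}),
$\beta(L+L')\beta(L\cap L')\leq\beta(L)\beta(L')$. Thus a sum of minimisers is
a minimiser, and there is a largest minimiser $L_{n}$.

If $L$ is $L_{n}$ or $zL_{n}$, then $L$ minimises $\beta$ among its own
sublattices. So $\beta(L\cap L_{n+1})\geq\beta(L)$, which implies
$\beta(L+L_{n+1})\leq\beta(L_{n+1})$. It follows that
\begin{equation}\label{eq:shift}
L_{n}+zL_{n}\subset L_{n+1}.
\end{equation}
Let $d_{n}=n-\rank L_{n}$. From $\beta(L_{n})\leq\beta(\Lambda_{n})$ we get
\begin{equation}\label{eq:min}
1\leq\det L_{n}\leq\Gamma^{-d_{n}}\det\Lambda_{n}.
\end{equation}

Put $k_{0}=\lceil K\log^{3}T/\log\log T\rceil$, so that $2k_{0}\leq T$ and
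$k_{0}/K\rightarrow\infty$. For $k_{0}\leq n\leq2k_{0}$, (\ref{eq:detLambda})
and (\ref{eq:min}) give $d_{n}\leq6MK$, and so $L_{n}\neq\{0\}$. Considering an
element of largest degree shows that $\rank(L_{n}+zL_{n})>\rank L_{n}$. By
(\ref{eq:shift}), $d_{n}$ is non-increasing on this range. Hence there is a
$k\in[k_{0},2k_{0})$ with $d_{k+1}=d_{k}$. We fix this $k$, and write
$d=d_{k}$ and $\ell=k-d\geq k/2$.

\vspace{2mm}
\noindent\emph{Step 3: we show that $d=0$.} The rational span $\mathcal{E}$ of
$L_{k}$ has dimension $\ell$, and $\dim(\mathcal{E}+z\mathcal{E})=\ell+1$. Any
such space has a basis $Q,zQ,\ldots,z^{\ell-1}Q$. This is clear for $\ell=1$.
For $\ell\geq2$, the space
$\mathcal{E}'=\{P\in\mathcal{E}:zP\in\mathcal{E}\}$ has dimension $\ell-1$. The
subspace $\mathcal{E}'+z\mathcal{E}'$ of $\mathcal{E}$ has dimension at least
$\ell$, so it equals $\mathcal{E}$, and induction applies to $\mathcal{E}'$.

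We scale $Q$ to have coprime integer coefficients. Then $\deg Q\leq d$ and, by
Gauss's lemma, $L_{k}\subset Q\Lambda_{\ell}$. Both have rank $\ell$, so
$\det L_{k}\geq\det(Q\Lambda_{\ell})$.

Let $G$ be the Euclidean Gram matrix of $Q,\ldots,z^{\ell-1}Q$. Each
Gram--Schmidt vector has the form $QP$ with $P$ monic, and
$|QP|\geq\mathfrak{m}(QP)\geq\mathfrak{m}(Q)$ by Jensen's inequality. Thus
$\mathfrak{m}(Q)^{\ell}\leq(\det G)^{1/2}\leq\det L_{k}\leq e^{6MK}$, and
\[
\log\mathfrak{m}(Q)\leq12M\log\log T/\log^{3}T.
\]
By (D), $Q$ is, up to sign, a power of $z$ times a product of cyclotomic
polynomials $\Phi_{q}$. Each of these has $\varphi(q)\leq6MT/\log^{4}T$, and so
$q<T/M$, because $\varphi(q)\geq cq/\log2q$. By (\ref{eq:cyclo}),
$|Q(\zeta^{r})|\geq c_{1}^{d}$. Also $|Q(z)|\leq2^{d}$ on the unit circle, so
the eigenvalues of $G$ are at most $4^{d}$.

Let $B:\mathbb{R}^{\ell}\rightarrow\mathbb{C}^{M}$ send $P$ to
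$(Q(\zeta^{r})P(\zeta^{r}))_{r}$. By (\ref{eq:gram}), the eigenvalues of
$BB^{\top}$ are at least $c_{1}^{2d}k/8$. Since $\det G\geq1$,
\[
(\det L_{k})^{2}\geq\det(G+\tau^{-2}B^{\top}B)
\geq\det(I+\tau^{-2}BG^{-1}B^{\top})
\geq\big(\tau^{-2}4^{-d}c_{1}^{2d}k/8\big)^{2M}.
\]
If $d\geq1$, this and (\ref{eq:detLambda}) give
$\det L_{k}/\det\Lambda_{k}\geq(c_{1}^{2}/64)^{Md}>\Gamma^{-d}$, which
contradicts (\ref{eq:min}). So $d=0$, and (\ref{eq:min}) shows that
$L_{k}=\Lambda_{k}$.

\vspace{2mm}
\noindent\emph{Step 4: the integral.} The dual of $\Lambda_{k}$ is
$\mathbb{Z}^{k}$ with squared norm
\[
|g|_{*}^{2}=g^{\top}(I+\tau^{-2}F_{k}F_{k}^{\top})^{-1}g
=\min_{\xi}\big(|g-F_{k}\xi|^{2}+\tau^{2}|\xi|^{2}\big).
\]
Since $\Lambda_{k}$ minimises $\beta$, every sublattice of the dual of rank $j$
has determinant at least $\Gamma^{-j}$. In particular
$|g|_{*}\geq\Gamma^{-1}$ for $g\neq0$. We apply (RM) to the dual scaled by
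$\Gamma$. With $\sigma=\Gamma^{2}\{100\pi(\log k+2)^{2}+2\log^{2}T\}$, this
gives
\begin{equation}\label{eq:theta}
\sum_{g\neq0}\exp(-\sigma|g|_{*}^{2})\leq\exp(-2\log^{2}T).
\end{equation}
Note that $\sigma k=O(K\log^{5}T/\log\log T)$, so
$4\sigma k\leq\epsilon K\log^{5}T$.

Let $\xi^{(s)}=(\xi_{r}'e^{is\omega_{r}})_{r}$. Averaging (\ref{eq:diff}) over
the progressions $s,s+h,\ldots,s+(k-1)h$ gives
\[
\eta_{T}(\xi)\geq\frac{1}{4k}\cdot\frac{1}{T}\sum_{s=1}^{T}
\dist(F_{k}\xi^{(s)},\mathbb{Z}^{k})^{2}.
\]
By Jensen's inequality and the changes of variable $\xi\mapsto\xi^{(s)}$, the
integral in (ii) is at most
\[
C\int_{c\epsilon\leq|\xi|\leq2e^{K}}e^{-\sigma\,\dist(F_{k}\xi,\mathbb{Z}^{k})^{2}}d\xi
\leq C\sum_{g\in\mathbb{Z}^{k}}\int_{|\xi|\geq c\epsilon}
e^{-\sigma(|g-F_{k}\xi|^{2}+\tau^{2}|\xi|^{2})}d\xi.
\]
Here we used that $\sigma\tau^{2}|\xi|^{2}\leq1$ when $|\xi|\leq2e^{K}$. By
(\ref{eq:gram}), the term $g=0$ is at most $C\exp(-c\epsilon^{2}\sigma k)$.
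Completing the square shows that each other term is at most
$C\exp(-\sigma|g|_{*}^{2})$. By (\ref{eq:theta}) the total is at most
$C\exp(-2\log^{2}T)$, which proves (ii). \hfill$\Box$

\vspace{3mm}
We use Lemma \ref{lem:arith} in the following form, where $v\Delta$ denotes the
coordinatewise product.

\begin{lemma}\label{lem:avg}
Fix $b\geq1$. For each large $T$, let $\log T\leq K\leq T/\log^{4}T$ and
$1\leq m\leq bT/(K\log^{5}T)$. Let $\Delta$ be a random vector in
$\mathbb{C}^{M}$ with $b^{-1}\leq|\Delta_{r}|/\sqrt{m}\leq b$ for all $r$, and
put
\[
\Psi_{T}(v)=\exp\Big\{-\frac{T}{m}\,\Ex\,\eta_{T}(v\Delta/\sqrt{T})\Big\}.
\]
Then $\lim_{R\rightarrow\infty}\limsup_{T\rightarrow\infty}
\int_{R<|v|\leq e^{K}}\Psi_{T}(v)^{\theta}dv=0$ for every $\theta>0$.
\end{lemma}
{\bf PROOF} If $|v|\leq(c_{0}/b)\sqrt{T/m}$, Lemma \ref{lem:arith}(i) gives
$\Psi_{T}(v)\leq\exp(-c_{0}|v|^{2}/b^{2})$. On the rest of the ball,
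$\xi=v\Delta/\sqrt{T}$ satisfies $c_{0}/b^{2}\leq|\xi|\leq e^{K}$ for large
$T$. There we move the expectation outside the exponential by Jensen's
inequality, and change variable to $\xi$. By Lemma \ref{lem:arith}(ii), with
$\epsilon=\min(c_{0}/b^{2},\theta/b)$, this part of the integral is at most
$(b^{2}T)^{M}\exp(-\log^{2}T)\rightarrow0$. \hfill$\Box$

\vspace{3mm}
From now on we rescale $X_{t}$ so that $V=1$. The next lemma collects routine
facts. We keep track of the edge effects, since they are not negligible at the
scales we consider.

\begin{lemma}\label{lem:basic}
Under Assumption \ref{assum},
\[
Z_{r}=T^{-1/2}\Big(\sum_{t=1}^{T}Y_{t}e^{-it\omega_{r}}+R_{r}\Big),\qquad
0\leq r\leq M,
\]
where $\|R_{r}\|_{p}\leq C$. For $m\leq T/2$ there are variables $R_{r}^{(m)}$,
not depending on $\{\varepsilon_{t}:m<t\leq T-m\}$, such that
\begin{equation}\label{eq:approx}
\|Y_{0}-Y_{0}^{(m)}\|_{p}+\|R_{r}-R_{r}^{(m)}\|_{p}\leq C\rho^{m}.
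\end{equation}
Under (F) the left side is zero once $m$ exceeds a constant. Moreover
$\|Z\|_{p}\leq C$, $n^{-1/2}\sum_{t=1}^{n}Y_{t}\Dcon\mathcal{N}(0,1)$ and
$(Z,W)\Dcon\mathcal{N}(0,I_{2M+1})$.
\end{lemma}
{\bf PROOF} In the mean case $R_{r}=0$ and (\ref{eq:approx}) is assumed. In the
periodogram case, let $[s]\in\{1,\ldots,T\}$ be the residue of $s$ modulo $T$.
Summing over $k$ gives
$A_{T}(\phi;r)=(2\pi T)^{-1}\sum_{t=1}^{T}e^{-it\omega_{r}}X_{t}\sum_{j}\phi_{j}X_{[t-j]}$,
so
\[
R_{r}=\frac{1}{2\pi}\sum_{j}\phi_{j}\sum_{1\leq t\leq T,\;t-j\notin[1,T]}
e^{-it\omega_{r}}X_{t}\big(X_{[t-j]}-X_{t-j}\big).
\]
The inner sum has at most $|j|$ terms, and no index of $X$ in it lies in
$(|j|,T-|j|]$. In the formulas for $R_{r}$ and $Y_{0}$, drop the terms with
$|j|>m/2$ and replace each $X_{s}$ by $X_{s}^{(\lfloor m/2\rfloor)}$. By
H\"older's inequality the errors are $O(\rho^{m})$ in $L_{p}$. This proves
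(\ref{eq:approx}), since a conditional expectation is within a factor of two of
the best $L_{p}$-approximation.

The sequence $Y_{t}^{(m)}-Y_{t}^{(m-1)}$, with $Y_{t}^{(-1)}=0$, is centred and
splits into $2m+1$ subsequences of independent variables. We apply the
Marcinkiewicz--Zygmund inequality to each and sum over $m$. For any finite
vector of weights $a$ this gives
\[
\Big\|\sum_{t}a_{t}Y_{t}\Big\|_{p}\leq C|a|,\qquad
\Big\|\sum_{t}a_{t}(Y_{t}-Y_{t}^{(m)})\Big\|_{p}\leq C\rho^{m}|a|.
\]
The first bound gives $\|Z\|_{p}\leq C$. The second shows that the long run
variance $V^{(m)}$ of $Y^{(m)}$ tends to one, and reduces the limit theorems to
those for $Y^{(m)}$. Apart from the edge terms, $uZ+\langle v,W\rangle$ equals
$T^{-1/2}\sum_{t=1}^{T}x_{t}Y_{t}$, where
\begin{equation}\label{eq:xt}
x_{t}=u+\sqrt{2}\,\Re\sum_{r=1}^{M}v_{r}e^{it\omega_{r}}.
\end{equation}
For fixed $(u,v)$ these weights are bounded, $x_{t+1}-x_{t}=O(T^{-1})$ and
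$T^{-1}\sum_{t}x_{t}^{2}=u^{2}+|v|^{2}$. By the central limit theorem for
$2m$-dependent variables, $T^{-1/2}\sum_{t}x_{t}Y_{t}^{(m)}$ is asymptotically
normal with variance $V^{(m)}(u^{2}+|v|^{2})$. \hfill$\Box$

\vspace{3mm}
\noindent{\bf PROOF of Lemma \ref{lem:cf}} Let $m\leq\sqrt{T}$. We first study
one block. Let $D_{j}$ be $Y_{j}^{(m)}$ minus its value after
$\varepsilon_{1},\ldots,\varepsilon_{m}$ are replaced by independent copies,
and put
\[
\Delta_{r}=\sum_{j=1-m}^{2m}D_{j}e^{ij\omega_{r}},\qquad0\leq r\leq M.
\]
If $j$ is at distance $l\geq1$ from $[1,m]$, then $Y_{j}^{(l-1)}$ is
unaffected, so $\|D_{j}\|_{2}\leq C\rho^{l}$. The sum
$S=\sum_{j=1}^{m}Y_{j}^{(\min(j-1,m-j))}$ depends only on
$\varepsilon_{1},\ldots,\varepsilon_{m}$. Let $S^{*}$ be its value after the
replacement, which is an independent copy. By (\ref{eq:approx}),
\[
\|\Delta_{0}-(S-S^{*})\|_{2}\leq C,\qquad\Big\|S-\sum_{j=1}^{m}Y_{j}\Big\|_{2}\leq C.
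\]
Hence $\Delta_{0}/\sqrt{m}\Dcon\mathcal{N}(0,2)$ as $m\rightarrow\infty$. Also
$\|\Delta_{r}-\Delta_{0}\|_{2}\leq Cm^{2}/T\leq C$. So there is an $m_{0}$ such
that, for $m_{0}\leq m\leq\sqrt{T}$, the event
\[
\mathcal{G}=\{1/10\leq|\Delta_{r}|/\sqrt{m}\leq10\textrm{ for }1\leq r\leq M\}
\]
has probability at least $1/2$.

Let $\psi_{T}^{(m)}$ be defined as $\psi_{T}$, with $Y_{t}^{(m)}$ and
$R_{r}^{(m)}$ in place of $Y_{t}$ and $R_{r}$. With $x_{t}$ as in
(\ref{eq:xt}), put
\[
U_{s}=T^{-1/2}\sum_{j=1-m}^{2m}x_{s+j}Y_{s+j}^{(m)},\qquad
\chi_{s}=\Ex\big[e^{iU_{s}}\,\big|\,\varepsilon_{t},\,t\notin[s+1,s+m]\big].
\]
Both depend only on the innovations with indices in $[s+1-2m,s+3m]$. By
stationarity $\Ex|\chi_{s}|^{2}=\Ex\cos y_{s}$, where
\[
y_{s}=T^{-1/2}\sum_{j}x_{s+j}D_{j}
=T^{-1/2}u\Delta_{0}+\sqrt{2/T}\,\Re\sum_{r=1}^{M}v_{r}\Delta_{r}e^{is\omega_{r}}.
\]
Write $\Delta'=(\Delta_{1},\ldots,\Delta_{M})/(\pi\sqrt{2})$. Since
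$1-\cos y\geq8\|y/2\pi\|_{\mathbb{T}}^{2}$,
\begin{equation}\label{eq:Sigma}
\Sigma:=\sum_{s=1}^{T}\big(1-\Ex|\chi_{s}|^{2}\big)
\geq4T\,\Ex\big[\eta_{T}(v\Delta'/\sqrt{T})\,\big|\,\mathcal{G}\big].
\end{equation}

The terms with $s\notin[m,T-2m]$ contribute at most $3m$ to $\Sigma$. Divide
the other $s$ into residue classes modulo $5m$, and choose a class
$\mathcal{S}$ that contributes at least $(\Sigma-3m)/(5m)$. Condition on the
innovations outside the blocks $[s+1,s+m]$, $s\in\mathcal{S}$. This fixes every
$R_{r}^{(m)}$, and every $Y_{t}^{(m)}$ that appears in no $U_{s}$ with
$s\in\mathcal{S}$. Each such $U_{s}$ involves only its own block. So the
conditional characteristic function has modulus
$\prod_{s\in\mathcal{S}}|\chi_{s}|$, and these factors are independent.
Therefore
\[
|\psi_{T}^{(m)}(u,v)|\leq\prod_{s\in\mathcal{S}}\big(\Ex|\chi_{s}|^{2}\big)^{1/2}
\leq2\exp\{-\Sigma/(10m)\}\leq2\Psi_{T}(v)^{2/5}
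\]
for all $u$, by (\ref{eq:Sigma}). Here $\Psi_{T}$ is formed from the
conditional law of $\Delta'$ given $\mathcal{G}$.

Take $K=2K_{T}$. Under (F), choose a constant $m\geq m_{0}$ for which
$\psi_{T}^{(m)}=\psi_{T}$. Under (G), choose $m=\lceil C_{1}K\rceil$, which is
at most $\sqrt{T}$ for large $T$. By (\ref{eq:approx}),
$|\psi_{T}-\psi_{T}^{(m)}|\leq C\sqrt{T}e^{K}\rho^{m}$ for $|u|\leq U$ and
$|v|\leq e^{K}$. If $C_{1}$ is large enough, the integral of the $\theta$th
power of this bound over $|v|\leq e^{K}$ tends to zero. In both cases
$m=O(T/(K\log^{5}T))$, so Lemma \ref{lem:avg} gives the result. \hfill$\Box$

\vspace{3mm}
\noindent{\bf PROOF of Lemma \ref{lem:llt}} We use band-limited test functions,
as in \citet[Chapter 10]{bre}. Let $\gamma_{0}$ be the product over the $2M+1$
coordinates of the function $(\sin^{2}x+\sin^{2}(\sqrt{2}x))/x^{2}$. It is
continuous, strictly positive and integrable. Let $\gamma$ be $\gamma_{0}$
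times any character of $\mathbb{R}^{2M+1}$. Then
$\gamma(z,w)=\iint e^{i(uz+\langle v,w\rangle)}\widehat{\gamma}(u,v)\,du\,dv$,
with $\widehat{\gamma}$ continuous and compactly supported. We have
\[
\int\gamma\,d\nu_{T}=\iint\widehat{\gamma}(u,\delta v)\psi_{T}(u,v)\,du\,dv
\rightarrow(2\pi)^{M}\int\widehat{\gamma}(u,0)e^{-u^{2}/2}du=\int\gamma\,d\nu.
\]
To justify the limit, use Lemma \ref{lem:basic} and bounded convergence on
$|v|\leq R$, and Lemma \ref{lem:cf} with $\theta=1$ on $R<|v|\leq C/\delta$. By
L\'evy's continuity theorem, the finite measures $\gamma_{0}\nu_{T}$ converge
weakly to $\gamma_{0}\nu$. Since $\gamma_{0}>0$, the lemma follows.
\hfill$\Box$

\vspace{3mm}
\noindent{\bf PROOF of Lemma \ref{lem:tail}} Let $\kappa$ be a multiple of the
squared Fourier transform of the indicator of $\{|v|\leq1/2\}$, scaled so that
$\kappa\geq1$ on the unit ball. Then $\kappa\geq0$, and its Fourier transform
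is bounded and vanishes outside the unit ball. So for every bounded random
variable $N\geq0$,
\begin{equation}\label{eq:kappa}
\Ex[N\,I(|W|\leq a)]\leq\Ex[N\kappa(W/a)]
\leq Ca^{2M}\int_{|v|\leq1/a}\big|\Ex[Ne^{i\langle v,W\rangle}]\big|dv.
\end{equation}
The choice $N=1$ gives (\ref{eq:esseen}).

Now let $n$ be an even integer in $[p,p+2]$, and take $N=\sin^{n}(sS/y)$ with
$0\leq s\leq1$. The integrand in (\ref{eq:kappa}) is at most $\Ex|S/y|^{p}$.
Expanding the sine shows that it is also at most
$\max_{|j|\leq n}|\psi(js/y,v)|$, where $j$ runs over integers. It is therefore
at most
\[
\big(\Ex|S/y|^{p}\big)^{1-\theta}\sum_{|j|\leq n}|\psi(js/y,v)|^{\theta}.
\]
Since $\int_{0}^{1}\sin^{n}(sS/y)ds\geq c$ when $|S|\geq y$, integrating over
$s$ gives (\ref{eq:weighted}). \hfill$\Box$

\section{Proofs for Section \ref{sec:main}}\label{app:main}

{\bf PROOF of Theorem \ref{thm:main}} Changing the sign of $\phi$, or of
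$X_{t}$ in the mean case, changes the sign of $T_{M}$. So we only consider the
upper tail. By passing to subsequences, it is enough to treat sequences
$x\in[0,\exp(K_{T})]$ that converge or tend to infinity. In the first case the
result follows from $T_{M}\Dcon t_{2M}$, a consequence of Lemma
\ref{lem:basic}.

In the second case put $\delta=\sqrt{2M}/x$. The set $\{|w|<z\leq R\}$ is
bounded and has $\nu$-null boundary. By Lemma \ref{lem:llt},
\begin{equation}\label{eq:bulk}
\delta^{-2M}P(|W|<\delta Z,\;Z\leq R)\rightarrow
\frac{1}{2^{M}M!}\int_{0}^{R}z^{2M}\mathfrak{n}(z)dz.
\end{equation}
Choose $\theta\in(0,1)$ with $p'=p(1-\theta)>2M$. We apply (\ref{eq:weighted})
with $S=Z$ and $a=2y\delta$. By Lemma \ref{lem:cf} and $\|Z\|_{p}\leq C$, for
large $T$ and all $y\geq1$,
\begin{equation}\label{eq:far}
P(Z\geq y,\;|W|\leq2y\delta)\leq C(y\delta)^{2M}y^{-p'}.
\end{equation}
Summing over $y=R,2R,4R,\ldots$ gives
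$\delta^{-2M}P(|W|<\delta Z,Z>R)\leq CR^{2M-p'}$. We combine this with
(\ref{eq:cone}) and (\ref{eq:bulk}), and let $R\rightarrow\infty$, to obtain
\[
\delta^{-2M}P(T_{M}>x)\rightarrow
\frac{1}{2^{M}M!}\int_{0}^{\infty}z^{2M}\mathfrak{n}(z)dz.
\]
Finally, $P(t_{2M}>x)$ is the probability of the cone (\ref{eq:cone}) for a
standard normal vector. By dominated convergence, $\delta^{-2M}P(t_{2M}>x)$ has
the same positive limit. \hfill$\Box$

\vspace{3mm}
\noindent{\bf PROOF of Theorem \ref{thm:iid}} Assumption \ref{assum}(F) holds
with $p=2$, and the previous proof used higher moments only for (\ref{eq:far}).
It is therefore enough to prove (\ref{eq:far}) with $p'=2M+1$, for large $T$
and all $y$ above a constant.

Put $\theta=1/(2M+2)$, and call $t$ an \emph{outlier} if
$|Y_{t}|>y^{1-\theta}\sqrt{T}$. Let $S_{0},\ldots,S_{2M}$ be the real
coordinates of $(Z,W)$, recomputed with $Y_{t}$ set to zero at every outlier.

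We first bound the characteristic functions. Let $Y,Y'$ be independent copies
of $Y_{0}$. Fix $b$ so that
$\mathcal{G}=\{|Y|\leq b,\,|Y'|\leq b,\,|Y-Y'|\geq1/b\}$ has positive
probability. The $t$th factor of $\psi_{T}(u,v)$ has squared modulus at most
\[
1-\Ex\Big[I(\mathcal{G})\big\{1-\cos\big(x_{t}(Y-Y')/\sqrt{T}\big)\big\}\Big].
\]
So the product of the factors has modulus at most
$\Psi_{T}(v)^{4P(\mathcal{G})}$. Here $\Psi_{T}$ is as in Lemma \ref{lem:avg},
with $m=1$, $K=2K_{T}$ and $\Delta_{r}=(Y-Y')/(\pi\sqrt{2})$ conditioned on
$\mathcal{G}$. Omitting $M+1$ factors multiplies this bound by at most
$e^{M+1}$.

For large $T$ the truncation has no effect on $\mathcal{G}$. Hence the
characteristic function of $(S_{j},W)$ at $(u,v)$ obeys the same bound, with
$v$ shifted by $u$ in one real coordinate when $j\geq1$. By Lemma
\ref{lem:avg}, the integrals in the two applications of Lemma \ref{lem:tail}
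below are bounded uniformly in $y$ and large $T$.

\emph{More than $M$ outliers.} There are at most $T^{M+1}$ sets of $M+1$ time
points. By Chebyshev's inequality, a given set consists of outliers with
probability at most $T^{-M-1}y^{-2M-1}$. Conditionally on these $M+1$
variables, (\ref{eq:esseen}) bounds the probability that $|W|\leq2y\delta$ by
$C(y\delta)^{2M}$. This case therefore contributes at most
$C(y\delta)^{2M}y^{-2M-1}$ to (\ref{eq:far}).

\emph{At most $M$ outliers.} Let $q(\omega)=\sum_{|r|\leq M}q_{r}e^{-ir\omega}$
be the product of $|e^{i\omega}-e^{i\omega_{s}}|^{2}$ over the outliers $s$,
scaled so that $q_{0}=1$. As $q\geq0$, we have $|q_{r}|\leq1$. On the event in
(\ref{eq:far}), and for large $T$,
\[
T^{-1/2}\sum_{t=1}^{T}q(\omega_{t})Y_{t}=Z+2\Re\sum_{r=1}^{M}q_{r}Z_{r}
\geq y-\sqrt{2M}\,|W|\geq y/2.
\]
The left side gives weight zero to the outliers. It is therefore also a linear
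combination of $S_{0},\ldots,S_{2M}$ with bounded coefficients, so
$|S_{j}|\geq cy$ for some $j$.

Take $p=\theta^{-2}$. Since $\Ex Y_{t}=0$ and $\Ex Y_{t}^{2}=1$, we have
$|\Ex S_{j}|\leq\sqrt{2}$, and Rosenthal's inequality gives
$\Ex|S_{j}|^{p}\leq Cy^{(1-\theta)p}$. Hence
$(\Ex|S_{j}/y|^{p})^{1-\theta}\leq Cy^{-2M-1}$. Applying (\ref{eq:weighted}) to
each $S_{j}$, with threshold $cy\geq1$, shows that this case also contributes
at most $C(y\delta)^{2M}y^{-2M-1}$. \hfill$\Box$

\end{document}
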